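# How Much of Rational Choice Can the Marginal Distribution Model Capture?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal distribution model (MDM) has been proposed as a tractable substitute for the random utility model (RUM). We determine how much can be lost when it is fitted to customers who do maximize random utility. We first characterize the assortment collections on which nothing is lost. These are exactly the collections on which the closure of MDM is convex; on every other collection, some RUM forces an error of at least 1/6. For assortments of at most $K$ products, the worst-case loss is $1-2/\sqrt K+O(1/K)$ in total variation and $\ln K-\ln\ln K-1+o(1)$ in log-likelihood. For $L$ latent classes, we find the exact worst-case loss in total variation for every $L$, both when the classes are logit and when they have arbitrary independent utilities. The log-likelihood loss is unbounded even for one class with i.i.d. noise.

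## 1. Introduction

A firm that fits a choice model accepts some misspecification in return for tractability. The usual benchmark is the random utility model (RUM), in which each customer ranks the products and buys the best one on offer. General RUMs are hard to fit, while the multinomial logit model (MNL) is often too rigid.

The marginal distribution model (MDM) of Natarajan et al. (2009) is an attractive compromise. Ruan et al. (2022) showed that data are consistent with MDM precisely when the *assortments* can be ranked in a way that agrees with the market shares of every product. A linear program checks this condition. In their experiments, MDM fits data from several RUMs closely, although the fit deteriorates when utilities are comonotonic.

### 1.1. The research question

Ruan et al. call the smallest loss attainable by fitting MDM the *limit of MDM*. They prove that it vanishes for RUM data on nested or laminar collections, and they give small examples where it is positive. We ask:

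> If customers are rational, when must the limit of MDM vanish, and how large can it be otherwise?

Every deterministic ranking is a limit of MDMs, so the closed convex hull of MDM contains RUM. Consequently, no linear inequality separates a RUM from MDM. A lower bound must deal with all rankings of the assortments, including those tailored to the data.

### 1.2. Contributions

**An exact characterization of when nothing is lost.** Theorem 1 gives a necessary and sufficient condition on the assortment collection, checkable in polynomial time. The same condition characterizes convexity. When it fails, there is a gap of 1/6, and this constant is best possible.

**Sharp worst-case values of the limit.** Theorems 2 and 3 give the following suprema, taken over all numbers of products and all weights on assortments.

| Population | Total variation | Kullback–Leibler |
|---|---|---|
| Any RUM, assortments of size at most $K$ | $1-2/\sqrt K+O(1/K)$ | $\ln K-\ln\ln K-1+o(1)$ |
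| $L\ge2$ logit classes | $1-1/L$ | $\infty$ |
| $L\ge1$ classes with independent utilities | $1-\frac1L\max_{\theta\ge1}\{\frac{1+\ln\theta}{\theta}-e^{-L\theta}\}$ | $\infty$ |

The lower bounds have a common explanation. MDM responds to an assortment through a single number, and that number can track only one customer class at a time.

Section 2 reviews related work and describes the model. Sections 3–5 present the three theorems, and Sections 6 and 7 conclude. Proofs not given in the text are in the e-companion (EC).

## 2. Related literature and a description of MDM

### 2.1. On approximating one choice model by another

MDM contains MNL (Mishra et al. 2014) and the additive perturbed utility model of Fudenberg et al. (2015), who characterized their model by an acyclicity condition. Our lower bounds therefore apply to both. The closest earlier result is Theorem 3 of Ruan et al. (2022). It shows that neither MDM nor RUM contains the other, and that they agree up to closure on laminar collections.

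The limit of MDM is modeled on the limit of rationality of Jagabathula and Rusmevichientong (2019). Approximation of RUM by mixed logit and related models is studied by McFadden and Train (2000), Chierichetti et al. (2021) and Chang et al. (2022). We know of no earlier worst-case analysis of the limit of MDM.

### 2.2. Related techniques

Theorem 1 uses the $\beta$-acyclicity of Fagin (1983). It is similar in spirit to Caradonna's (2020) study of the domains on which the weak axiom implies rationality.

Theorem 3 uses the hazard representation of independent utilities (Marley and Colonius 1992). Its upper bound resembles the comparisons between independent and extremal distributions in work on correlation gaps and contention resolution (Agrawal et al. 2012, Fu et al. 2021). Its hard instance is a random consideration model (Manzini and Mariotti 2014). The fact that a fixed bounded function looks flat at a random scale appears in Drucker (2013) and Feige et al. (2017). We need an extension in which the function is selected after the scale and location are known.

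### 2.3. The marginal distribution model and its limit

Let $\mathcal S$ be a collection of nonempty subsets of $\{1,\dots,n\}$. Choice probabilities $p=(p_{i,S})$ specify a distribution $p_S$ on each $S\in\mathcal S$. The polytope $\mathcal P_{\rm RUM}(\mathcal S)$ consists of those obtained by choosing the best product under a random ranking.

MDM fixes the marginal distribution of each product's utility. These are absolutely continuous, strictly increasing on their supports, and have finite means. For each assortment, choice follows the joint distribution with these marginals that maximizes the expected maximum utility. We use the following characterization.

**Theorem A** (Ruan et al. 2022, Theorem 1). *Choice probabilities $p$ are representable by MDM if and only if some $\lambda:\mathcal S\to\mathbb R$ satisfies the following for all $i\in S\cap T$: $\lambda(S)>\lambda(T)$ if $p_{i,S}<p_{i,T}$, and $\lambda(S)=\lambda(T)$ if $p_{i,S}=p_{i,T}\ne0$.*

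Throughout, $\mathcal P_{\rm MDM}(\mathcal S)$ denotes the **closure** of this set. A *clock* is a continuous nondecreasing function $g:\mathbb R\to[0,\infty)$ with $g(-\infty)=0$ and $g(\infty)=\infty$. The next lemma restates Theorem A for the closure and is proved in EC.1.

**Lemma 1.** *The following are equivalent.*

1. $p\in\mathcal P_{\rm MDM}(\mathcal S)$.
2. *The digraph on $\mathcal S$ with an arc $S\to T$ whenever $p_{i,S}>p_{i,T}$ for some $i\in S\cap T$ is acyclic.*
3. *There are clocks $g_i$ and times $t_S$ such that $p_{i,S}=g_i(t_S)$ for all $i\in S\in\mathcal S$.*

Thus any family of clocks defines an element of $\mathcal P_{\rm MDM}$: stop when $\sum_{i\in S}g_i(t)=1$. The clocks $v_ie^t$ give MNL. The clocks $(t-r_i)_+$ give the ranking in which product $i$ has position $r_i$.

Let $w$ be a probability distribution on $\mathcal S$. The limits of MDM for data $q$ are
$$
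\mathcal L_{\rm TV}(q,w)=\min_{p\in\mathcal P_{\rm MDM}(\mathcal S)}\mathbb E_{S\sim w}\,\frac12\sum_{i\in S}|q_{i,S}-p_{i,S}|,
$$
$$
\mathcal L_{\rm KL}(q,w)=\min_{p\in\mathcal P_{\rm MDM}(\mathcal S)}\mathbb E_{S\sim w}\sum_{i\in S}q_{i,S}\ln\frac{q_{i,S}}{p_{i,S}}.
$$
The second is the log-likelihood lost per customer by the best MDM. We call $\sum_{i\in S}\min(q_{i,S},p_{i,S})$ the *overlap* on $S$. It equals one minus the total variation distance.

## 3. An exact characterization of the collections on which nothing is lost

Call $\mathcal S$ *tree-like* if it satisfies two conditions.

**(T1)** Any two assortments that share at least two products are nested.

**(T2)** There are no distinct assortments $S_1,\dots,S_k$ and products $i_1,\dots,i_k$, with $k\ge3$, such that each $i_j$ belongs to $S_j$ and $S_{j+1}$ and to no other $S_l$. Indices are taken modulo $k$.

Condition (T2) is $\beta$-acyclicity, which can be tested in polynomial time (Fagin 1983). Let $\mathcal R(\mathcal S)$ be the polytope of choice probabilities satisfying $p_{i,S}\ge p_{i,T}$ whenever $i\in S\subset T$ and $S,T\in\mathcal S$.

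**Theorem 1 (When MDM captures RUM).** *The following are equivalent.*

a) *$\mathcal S$ is tree-like.*

b) $\mathcal P_{\rm MDM}(\mathcal S)=\mathcal P_{\rm RUM}(\mathcal S)=\mathcal R(\mathcal S)$.

c) *$\mathcal P_{\rm MDM}(\mathcal S)$ is convex.*

d) $\mathcal P_{\rm RUM}(\mathcal S)\subseteq\mathcal P_{\rm MDM}(\mathcal S)$.

*If these conditions fail, some RUM $q$ satisfies $\max_{i,S}|p_{i,S}-q_{i,S}|\ge1/6$ for every $p\in\mathcal P_{\rm MDM}(\mathcal S)$. The constant $1/6$ cannot be increased.*

Laminar collections are tree-like. They remain so when a common outside option is added to every assortment, although this usually destroys laminarity. Pairs that form a forest are another example. By b), the convex program of Ruan et al. (2022, Corollary 3) computes the limit on every tree-like collection. By c), the feasible region of the fitting problem is nonconvex on all other collections.

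*Proof.* Singleton assortments affect none of the statements, so discard them. Clearly b) implies c). Since $\mathcal P_{\rm MDM}$ contains every ranking, c) implies d). Both models lie in $\mathcal R$ (for MDM, see Ruan et al. 2022, Lemma 2). To show that a) implies b), let $\mathcal S$ be tree-like and fix $p\in\mathcal R$.

*Membership in MDM.* Suppose the digraph of Lemma 1 has a cycle. Take a shortest one, $S_1\to\dots\to S_k\to S_1$, with $p_{i_j,S_j}>p_{i_j,S_{j+1}}$.

If $k=2$, then $i_1\ne i_2$, so the two assortments are nested. But $p\in\mathcal R$ forbids an arc from the larger to the smaller.

If $k\ge3$, then (T2) gives $i_j\in S_l$ for some $j$ and some $l\notin\{j,j+1\}$. Either $p_{i_j,S_j}>p_{i_j,S_l}$ or $p_{i_j,S_l}>p_{i_j,S_{j+1}}$. Each gives an arc that shortens the cycle, a contradiction.

*Membership in RUM.* By (T1), the supersets in $\mathcal S$ of any assortment form a chain. Call the smallest proper superset its parent. Generate choices $c(S)\in S$ from the top down:

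- If $S$ has no parent, draw $c(S)$ from $p_S$.
- If $S$ has parent $T$ and $c(T)\in S$, put $c(S)=c(T)$.
- Otherwise, choose $i\in S$ with probability $(p_{i,S}-p_{i,T})/(1-\sum_{j\in S}p_{j,T})$.

By induction, $c(S)$ has distribution $p_S$. Moreover, $c(S)=c(T)$ whenever $c(T)\in S\subset T$.

Declare $c(S)\succ x$ for all $x\in S\setminus\{c(S)\}$. Suppose this relation has a cycle. Take a shortest one, $x_1\succ\dots\succ x_k\succ x_1$, where $x_j=c(S_j)$ and $x_{j+1}\in S_j$. If $k=2$, then (T1) makes $S_1$ and $S_2$ nested, so their choices agree, a contradiction. If $k\ge3$, minimality implies that $S_j$ contains no product of the cycle besides $x_j$ and $x_{j+1}$. This contradicts (T2). Hence $\succ$ extends to a ranking that generates $c$, and $p$ is a RUM.

*The gap.* Suppose (T1) fails. Take distinct $a,b\in S\cap T$, together with $c\in S\setminus T$ and $d\in T\setminus S$. Let half the customers have a ranking that begins $d\succ a$, and half a ranking that begins $c\succ b$. Then
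$$q_{a,S}=q_{b,T}=\tfrac12,\qquad q_{a,T}=q_{b,S}=0.$$
Every $p$ at distance less than $1/4$ from $q$ has both arcs $S\to T$ and $T\to S$.

Suppose (T2) fails. Place a uniformly random cyclic rotation of $i_k\succ\dots\succ i_1$ above all other products. Then $q_{i_j,S_j}=1-1/k$ and $q_{i_j,S_{j+1}}=1/k$. Every $p$ at distance less than $1/2-1/k$ has a cycle, and $1/2-1/k\ge1/6$. This proves the gap and shows that d) implies a).

*Sharpness.* Take the three pairs $S_j=\{i_{j-1},i_j\}$ on three products. For a RUM $q$, put $x_j=q_{i_j,S_j}$. Any cycle in the digraph has length three. If there is one, we may relabel so that $x_j+x_{j+1}>1$ for all $j$. Since $x_1+x_2+x_3\le2$, one of these sums is at most $4/3$. Lower its two terms equally until they sum to one. This destroys the cycle and changes each probability by at most $1/6$. ∎

## 4. The limit of MDM for assortments of bounded size

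Let $\Delta_{\rm TV}(K)$ and $\Delta_{\rm KL}(K)$ be the suprema of the two limits over all $n$, all RUMs, and all weights supported on assortments of size at most $K$.

**Theorem 2 (General rational populations).** *For $K\ge4$,*
$$
1-\frac2{\lfloor\sqrt K\rfloor}\ \le\ \Delta_{\rm TV}(K)\ \le\ \Big(1-\frac1{1+\sqrt{K-1}}\Big)^2.
$$
*As $K\to\infty$,*
$$
\Delta_{\rm TV}(K)=1-\frac2{\sqrt K}+O\Big(\frac1K\Big),\qquad
\Delta_{\rm KL}(K)=\ln K-\ln\ln K-1+o(1).
$$

The upper bounds use a very simple MDM. It gives every product the same small share and awards the remainder according to one customer's ranking. In the worst case, unrestricted marginals do no better to the stated precision.

The lower bounds use the following *window instance*, with parameters $L,J\ge2$ and $m\ge1$. There are $L$ product lines, and line $l$ consists of $(l,1),\dots,(l,m+J-1)$. There are $L$ equally likely customer types. Type $l$ ranks line $l$ first, in the listed order. Draw $U_1,\dots,U_L$ independently and uniformly from $\{1,\dots,m\}$, and offer
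$$S=\{(l,U_l+d):1\le l\le L,\ 0\le d<J\}.$$
Each *head* $h_l=(l,U_l)$ is bought with probability $1/L$.

**Lemma 2 (MDM tracks one line at a time).** *In the window instance, every $p\in\mathcal P_{\rm MDM}$ and every $\kappa>0$ satisfy*
$$
\sum_{l=1}^L\mathbb E\min(\kappa,p_{h_l,S})\le\kappa+\frac1J+\frac{\kappa LJ}{m}.
$$

The term $\kappa$ allows one head to be identified correctly. The term $1/J$ is what a uniform guess gives to all the heads together. Lemma 2 and Theorem 2 are proved in EC.2.

## 5. The limit of MDM for populations with latent classes

An *independent class* is a RUM whose utilities are independent with continuous distribution functions. Examples include MNL, independent probit and the heteroskedastic extreme value model. Define
$$
\delta_L=1-\frac1L\max_{\theta\ge1}\Big\{\frac{1+\ln\theta}{\theta}-e^{-L\theta}\Big\}.
$$
Numerically, $\delta_1\approx0.282$, $\delta_2\approx0.552$ and $\delta_3\approx0.680$.

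**Theorem 3 (Latent classes).** *Fix $L\ge1$. Take suprema over all $n$, all assortment weights and all class proportions.*

a) *For mixtures of $L$ rankings, or of $L$ MNL models, $\sup\mathcal L_{\rm TV}=1-1/L$. If $L\ge2$, then $\sup\mathcal L_{\rm KL}=\infty$.*

b) *For mixtures of $L$ independent classes, $\sup\mathcal L_{\rm TV}=\delta_L$. The supremum is unchanged if each class must have utilities $\nu_i+\xi_i$ with constant $\nu_i$ and i.i.d. $\xi_i$.*

c) *For a single class with i.i.d. noise, $\sup\mathcal L_{\rm KL}=\infty$.*

*In a) and b), one element of $\mathcal P_{\rm MDM}$ meets the total variation bound on all assortments simultaneously.*

The upper bounds use only the largest class. The lower bound in b) requires showing both that the other classes cannot be exploited and that even the tracked class cannot be fitted well. For the second point, we use a class whose shares decay geometrically along the assortment, and we offer assortments at many scales. Because each clock is monotone, a product's share can take essentially only one useful value across most neighboring scales. The best MDM then behaves like a step function. The proof is in EC.3.

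These results give a worst-case counterpart to the experiment in Ruan et al. (2022, Section 7.2), where independent utilities are fitted better than comonotonic ones. Under independence, the total variation loss is at most $\delta_1$. Under comonotonicity with unrestricted marginals, it approaches one. Indeed, every RUM has comonotonic utilities: number the rankings, and under ranking $k$ give the product in position $r$ the utility $nk-r$.

## 6. Limitations

The results concern worst cases and do not predict the loss on typical data. The instances for Theorem 3 b) and c) use very many products, and we do not determine the rate of convergence in $n$. Theorem 2 leaves the exact values for fixed $K$ open. Theorem 1 does not characterize the reverse inclusion $\mathcal P_{\rm MDM}\subseteq\mathcal P_{\rm RUM}$.

## 7. Conclusions

Up to closure, MDM contains all rational behavior exactly on tree-like collections. On general collections, its worst-case loss is governed by customer heterogeneity. It recovers more than 71% of the choice mass of any single independent class. With $L$ classes, no better guarantee is possible than the one obtained by fitting the largest class alone.

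# E-companion

## EC.1. Proof of Lemma 1

*1 implies 2.* By Theorem A, $\lambda$ increases strictly along arcs, so an MDM has no cycle. Having a cycle is an open condition on $p$, so the same holds in the closure.

*2 implies 3.* Choose distinct times $t_S$ that decrease along arcs. For each $i$, the points $(t_S,p_{i,S})$ with $S\ni i$ lie on a nondecreasing curve. Interpolate them by a clock.

*3 implies 1.* Replace $g_i(t)$ by $g_i(t)+\eta e^t$. Let $\tilde t_S\le t_S$ be the new stopping times and $\tilde p$ the new probabilities. The new clocks are strictly increasing, so Theorem A applies with $\lambda(S)=-\tilde t_S$. We have $\tilde p_{i,S}\le p_{i,S}+\eta e^{t_S}$, and both $\tilde p_S$ and $p_S$ sum to one. Hence $\tilde p\to p$ as $\eta\downarrow0$. ∎

## EC.2. Proofs of the results in Section 4

### EC.2.1. Proof of Lemma 2

Take clocks $g_i$ for $p$ and put $\phi_i=\min(g_i,\kappa)$, with $\phi_i(\infty)=\kappa$. Define
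$$
W_l(t)=\sum_{d=0}^{J-1}\phi_{(l,U_l+d)}(t),\qquad
T_l=\sup\Big\{t:\sum_{k\ne l}W_k(t)\le1\Big\}\in(-\infty,\infty].
$$
Then $t_S\le T_l$, and $T_l$ is independent of $U_l$. For $d<J$, the distributions of $U_l$ and $U_l+d$ are within $J/m$ in total variation. Conditioning on $T_l$ and averaging over $d$ gives
$$
\mathbb E\min(\kappa,p_{h_l,S})\le\mathbb E\,\phi_{h_l}(T_l)\le\frac1J\,\mathbb E\,W_l(T_l)+\frac{\kappa J}m.
$$
If $k$ maximizes $T_k$, then
$$\sum_lW_l(T_l)\le\sum_{l\ne k}W_l(T_k)+W_k(T_k)\le1+J\kappa.$$
Summing the previous inequality over $l$ proves the lemma. ∎

### EC.2.2. Proof of Theorem 2

*Upper bounds.* Fix $0<\alpha\le1/K$ and put $\gamma=1-(K-1)\alpha\ge\alpha$. For a ranking $\sigma$ with positions $r_i\in\{1,\dots,n\}$, use the clocks
$$g_i(t)=\alpha\min(t_+,1)+(t-r_i)_+.$$
On an assortment of size at most $K$, the resulting $p^\sigma$ gives at least $\gamma$ to the best product and $\alpha$ to each other product. Draw $\sigma$ from the RUM $q$. It suffices to bound the expected loss on each $S$, since some $\sigma$ then meets the bound on average over $w$.

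For total variation, take $\alpha=\zeta^2$ with $\zeta=1/(1+\sqrt{K-1})$. Then $\gamma=2\zeta-\zeta^2$. A product with $q_{i,S}=x$ contributes expected overlap at least
$$(1-x)\min(x,\alpha)+x\min(x,\gamma)\ge\gamma x.$$
The inequality is immediate for $x\le\alpha$ and for $x\ge\gamma$. Between these values, the difference of the two sides is $(x-\zeta)^2$. Summing over products bounds the loss by $1-\gamma=(1-\zeta)^2$.

For the KL loss, take $\alpha=(1-1/\ln K)/K$, so that $\gamma/\alpha\ge K/\ln K>1$. Put $c=\sum_iq_{i,S}^2$. Jensen's inequality gives $\sum_iq_{i,S}\ln q_{i,S}\le\ln c$. The expected loss is therefore at most
$$
\ln c+\ln\frac1\alpha-c\ln\frac\gamma\alpha
\ \le\ \ln\frac1\alpha-\ln\ln\frac\gamma\alpha-1
\ \le\ \ln K-\ln\ln K-1+o(1),
$$
where the first inequality maximizes over $c>0$.

*Lower bounds.* In the window instance, Lemma 2 with $\kappa=1/L$ gives
$$\mathcal L_{\rm TV}\ge1-\frac1L-\frac1J-\frac Jm.\tag{EC.1}$$
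Take $L=J=\lfloor\sqrt K\rfloor$ and let $m\to\infty$.

For the KL loss, let $P=p_{h_l,S}$ with $l$ uniform. The loss equals $\mathbb E(-\ln P)-\ln L$. Put $\rho=1/L+J/m$ and $b=1/((1-\rho)LJ)$, which lies in $(0,1)$ for large $m$. Lemma 2 gives
$$\mathbb E(\kappa-P)_+\ge(1-\rho)(\kappa-b)_+\qquad(\kappa>0).$$
For $x\in[0,1]$ we have $-\ln x=(1-x)+\int_0^1(\kappa-x)_+\kappa^{-2}\,d\kappa$. Applying this identity to $P$ and to $b$ shows that $\mathbb E(-\ln P)\ge-(1-\rho)\ln b$. Hence
$$\liminf_{m\to\infty}\mathcal L_{\rm KL}\ge\Big(1-\frac1L\Big)\ln\big((L-1)J\big)-\ln L.\tag{EC.2}$$
With $L=\lceil\ln K\rceil$ and $J=\lfloor K/L\rfloor$, the right side is $\ln K-\ln\ln K-1+o(1)$. ∎

## EC.3. Proof of Theorem 3

### EC.3.1. Part a) and the upper bound in b)

Let $q'$ be the choice probabilities of the largest class, so that $q\ge q'/L$.

In a), $q'$ belongs to $\mathcal P_{\rm MDM}$ and has overlap at least $1/L$ with $q$ on every assortment. For mixtures of rankings, the lower bounds follow from (EC.1) and (EC.2) by letting $m\to\infty$ and then $J\to\infty$. Rankings are limits of MNL models. Both limits of MDM are lower semicontinuous in $q$, being minima of jointly lower semicontinuous functions over a compact set. The lower bounds therefore hold for logit mixtures too.

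In b), first suppose that the utilities of the largest class have distribution functions $F_i$ with positive continuous densities. Put $g_i(t)=-\ln F_i(-t)$ and $G=\sum_{i\in S}g_i$. Fix $\theta\ge1$, and let $p$ have clocks $g_i/(L\theta)$. Then
$$
q'_{i,S}=\int e^{-G(t)}g_i'(t)\,dt,\qquad
p_{i,S}=\frac1{L\theta}\int\mathbf 1\{G(t)\le L\theta\}\,g_i'(t)\,dt.
$$
Take the minimum of the integrands for $q'/L$ and $p$, sum over $i$, and substitute $y=G(t)$. The overlap of $q$ and $p$ is at least
$$
\frac1L\int_0^{L\theta}\min\Big(e^{-y},\frac1\theta\Big)dy=\frac1L\Big(\frac{1+\ln\theta}\theta-e^{-L\theta}\Big).
$$
Optimizing $\theta$ gives the bound $\delta_L$ on every assortment. For general continuous $F_i$, add independent Gaussian noise, let its variance tend to zero, and use compactness of $\mathcal P_{\rm MDM}$.

### EC.3.2. A lemma on assortments at random scales

Fix $\Lambda>0$, $\mu\in(0,1)$ and integers $R>\Lambda$, $D\ge1$. Put $\varepsilon=\Lambda/R$ and $a_j=(1-\varepsilon)^{j-1}$.

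Consider the complete $R$-ary tree whose leaves are $\{1,\dots,R\}^D$. Draw a node $V$ by choosing a uniform depth in $\{0,\dots,D-1\}$ and then a uniform node at that depth. Given $V$, independently draw a uniform leaf $X_j$ from the subtree of its $j$th child, for $j=1,\dots,R$.

Give each leaf $x$ a continuous nondecreasing function $\phi_x:\mathbb R\to[0,1]$ with limits $0$ and $1$. For each internal node $v$, choose a time $t_v$ at which the average of $\phi_x$ over the leaves below $v$ equals $\mu$.

Let $f$ be concave, nondecreasing and Lipschitz on $[0,\infty)$, with $f(0)=0$ and $f$ constant on $[1,\infty)$. Put $u(a,h)=af(h/a)$. Then $u$ is nondecreasing in both arguments, concave and uniformly Lipschitz in $h$, and at most $af(1)$. For $\beta>0$, define
$$
\Gamma_v(t)=\varepsilon\sum_{j=1}^R\mathbb E\big[u(a_j,\phi_{X_j}(t))\mid V=v\big],
$$
$$
\omega(\mu)=\int_0^\infty u(e^{-y},\mu)\,dy,\qquad
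\Psi(\beta)=\sup_{0\le h\le1}\int_0^\infty\big(u(e^{-y},h)-\beta h\big)_+dy.
$$
By dominated convergence, $\omega(\mu)\to0$ as $\mu\to0$.

**Lemma EC.1.** *There is a bound $\mathrm{err}=\omega(\mu)+2\varepsilon f(1)+o(1)$, where $o(1)\to0$ as $D\to\infty$ uniformly in the functions $\phi_x$, such that:*

i) *for every fixed $t$,* $\ \mathbb E\big[\Gamma_V(t)\mathbf 1\{t\le t_V\}\big]\le\mathrm{err}$;

ii) $\mathbb E\big(\Gamma_V(t_V)-\beta\Lambda\mu-\Psi(\beta)\big)_+\le\mathrm{err}$.

Part i) says that a time chosen without knowing $V$ gains almost nothing. Part ii) bounds the gain when the time is adapted to $V$.

*Proof.* Let $X=(Y_1,\dots,Y_D)$ be a uniform leaf. Let $v_s=(Y_1,\dots,Y_s)$, and let $\mathcal F_s$ be the $\sigma$-field it generates. Then $V$ is distributed as $v_s$ for uniform $s\in\{0,\dots,D-1\}$. For any $\mathcal F_s$-measurable time $t$,
$$\Gamma_{v_s}(t)=\Lambda\,\mathbb E\big[u(a_{Y_{s+1}},\phi_X(t))\mid\mathcal F_s\big].$$
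Since $a_j\le e^{-\varepsilon(j-1)}$, every nonnegative nondecreasing function $\chi$ satisfies
$$\Lambda\,\mathbb E\chi(a_{Y_1})\le\varepsilon\chi(1)+\int_0^\infty\chi(e^{-y})\,dy.\tag{EC.3}$$

*Part i).* The martingale $Z_s=\mathbb E[\phi_X(t)\mid\mathcal F_s]$ takes values in $[0,1]$. Orthogonality of its increments and Cauchy–Schwarz give
$$\frac1D\sum_s\mathbb E|Z_{s+1}-Z_s|\le D^{-1/2}.$$
On the event $t\le t_{v_s}$ we have $Z_s\le\mu$. On this event, Jensen's inequality conditional on $\mathcal F_{s+1}$ gives
$$
\Gamma_{v_s}(t)\le\Lambda\,\mathbb Eu(a_{Y_1},\mu)+\Lambda\operatorname{Lip}(f)\,\mathbb E\big[|Z_{s+1}-Z_s|\mid\mathcal F_s\big].
$$
Take expectations, average over $s$, and apply (EC.3).

*Part ii).* Put $A_s=\phi_X(t_{v_s})$, so that $\mathbb E[A_s\mid\mathcal F_s]=\mu$. Let $\tau_s$ be the first $s'\in\{s+1,\dots,D-1\}$ with $t_{v_{s'}}\ge t_{v_s}$. Put $\tau_s=\infty$ if there is none.

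On $\{\tau_s=s'\}$ we have $A_s\le A_{s'}$. Both this event and $Y_{s+1}$ are $\mathcal F_{s'}$-measurable. Apply Jensen's inequality conditional on $\mathcal F_{s'}$, sum over $s'$, and use (EC.3):
$$
\Lambda\,\mathbb E\big[u(a_{Y_{s+1}},A_s)\mathbf 1\{\tau_s<\infty\}\big]\le\Lambda\,\mathbb Eu(a_{Y_1},\mu)\le\omega(\mu)+\varepsilon f(1).\tag{EC.4}
$$

If $\tau_s=\infty$, then $A_s$ equals $H_s=\max_{s\le s'<D}A_{s'}$. The sequence $(H_s)$ is nonincreasing. With $\psi(a,h)=(u(a,h)-\beta h)_+$, we have in all cases
$$
u(a,A_s)\le u(a,A_s)\mathbf 1\{\tau_s<\infty\}+\beta A_s+\psi(a,H_s).\tag{EC.5}
$$
Put $\bar\psi(h)=\mathbb E\psi(a_{Y_1},h)$. By (EC.3), $\Lambda\bar\psi(h)\le\Psi(\beta)+\varepsilon f(1)$.

Let $I_s$ be the indicator of $\Gamma_{v_s}(t_{v_s})>\beta\Lambda\mu+\Psi(\beta)$, which is $\mathcal F_s$-measurable. Set $a=a_{Y_{s+1}}$ in (EC.5), multiply by $\Lambda I_s$, and take expectations. Together with (EC.4), this bounds the left side of ii) by
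$$
\omega(\mu)+2\varepsilon f(1)+\frac\Lambda D\,\mathbb E\sum_sI_s\big(\psi(a_{Y_{s+1}},H_s)-\bar\psi(H_s)\big).
$$

It remains to bound the last term. The variables $H_s$ depend on the future, but there are few monotone sequences. Round each $H_s$ down to a multiple of $1/Q$, for an integer $Q$. This changes the term by $O(1/Q)$ and leaves at most $(D+1)^Q$ possible sequences.

For each fixed sequence in place of $(H_s)$, the summands are martingale differences bounded by $f(1)$. By the Azuma–Hoeffding moment bound, the expected maximum of these sums is at most $f(1)\sqrt{2DQ\ln(D+1)}$. Taking $Q=\lceil D^{1/3}\rceil$ makes the last term $o(1)$. ∎

### EC.3.3. The lower bound in b)

*The instance.* Fix $\eta\in(0,1)$ and $\Lambda>L+1$, and put $\mu=(L+\eta)/\Lambda$. The products are the leaves of $L$ disjoint trees as above. In each tree $l$, independently draw $V_l$ and $X^l_1,\dots,X^l_R$. The assortment $S$ consists of all these leaves.

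There are $L$ equally likely classes. Class $l$ has utilities $\nu_x+\xi_x$, where the $\xi_x$ are i.i.d. Bernoulli$(\varepsilon)$. On tree $l$, the values $\nu_x$ lie in $(0,1)$ and decrease strictly in lexicographic order. On the other trees, $\nu_x=-2$. Adding sufficiently small i.i.d. uniform noise makes the distributions continuous without changing any choice from $S$.

Class $l$ buys the first $X^l_j$ whose Bernoulli noise is one, or $X^l_1$ if there is none. Therefore
$$q_{X^l_j,S}=\frac1L\Big(\varepsilon a_j+\mathbf 1\{j=1\}(1-\varepsilon)^R\Big),\qquad(1-\varepsilon)^R\le e^{-\Lambda}.$$

*Reduction to the lemma.* Let $p\in\mathcal P_{\rm MDM}$ have clocks $g_x$. In each tree, use $\phi_x=\min(Lg_x/\varepsilon,1)$ and $f(z)=\min(z,1)$, so that $u(a,h)=\min(a,h)$.

Given $V_l$, the sum $\varepsilon\sum_j\phi_{X^l_j}(t_{V_l})$ has mean $L+\eta$ and variance at most $\varepsilon(L+1)$. If it exceeds $L$, then $\sum_{x\in S}g_x(t_{V_l})>1$, so $t_S<t_{V_l}$. By Chebyshev's inequality,
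$$
t_S\le t^*:=\min_lt_{V_l}\quad\text{except with probability at most }\pi:=\frac{\varepsilon L(L+1)}{\eta^2}.\tag{EC.6}
$$
The expected overlap of $p$ and $q$ is consequently at most
$$\pi+e^{-\Lambda}+\frac1L\sum_l\mathbb E\,\Gamma_{V_l}(t^*).$$

Put $c=\beta(L+\eta)+\Psi(\beta)$ and $T_l=\min_{k\ne l}t_{V_k}$. Fix one index attaining $t^*$. Every other index $l$ satisfies $t^*=T_l\le t_{V_l}$. Hence
$$
\sum_l\Gamma_{V_l}(t^*)\le c+\sum_l\big(\Gamma_{V_l}(t_{V_l})-c\big)_++\sum_l\Gamma_{V_l}(T_l)\mathbf 1\{T_l\le t_{V_l}\},
$$
where the last sum is omitted if $L=1$. Since $T_l$ is independent of $V_l$, Lemma EC.1 bounds the expected overlap by
$$\pi+e^{-\Lambda}+\frac cL+2\,\mathrm{err},$$
uniformly in $p$. Let $D\to\infty$, then $R\to\infty$, then $\Lambda\to\infty$, and finally $\eta\to0$. We obtain
$$\sup\mathcal L_{\rm TV}\ge1-\frac{\beta L+\Psi(\beta)}L.\tag{EC.7}$$

*The choice of $\beta$.* By the intermediate value theorem, some $\theta\in(1,2)$ satisfies $\ln\theta=L\theta^2e^{-L\theta}$. Take
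$$\beta=\theta e^{-L\theta}=\frac{\ln\theta}{L\theta}\in(0,1).$$
Then $-\ln\beta=L\theta(1-\beta)$, so $-\beta\ln\beta=(1-\beta)\ln\theta$. For $0<h\le1$, direct integration gives
$$
\int_0^\infty\big(\min(e^{-y},h)-\beta h\big)_+dy
=h\big[(1-\beta)(1-\ln h)+\beta\ln\beta\big]
=(1-\beta)\,h\,\big(1-\ln(\theta h)\big).
$$
The maximum is at $h=1/\theta$, so $\Psi(\beta)=(1-\beta)/\theta$. Thus
$$\beta L+\Psi(\beta)=\frac{1+\ln\theta}\theta-e^{-L\theta}\le L(1-\delta_L),$$
and (EC.7) gives $\sup\mathcal L_{\rm TV}\ge\delta_L$.

### EC.3.4. Part c)

Use the same instance and the same functions $\phi_x$, with $L=1$. For $C>1$, take
$$f(z)=\int_1^C\min(bz,1)\,\frac{db}b.$$
Then $f(1)=\ln C$ and $a\ln C-u(a,h)=\int_1^C(a-bh)_+\,db/b$. For all $x,y\ge0$,
$$x\ln\frac xy-x+y\ge\int_1^C(x-by)_+\frac{db}b.$$
Indeed, the left side is nonnegative, and for $y<x$ it equals the integral over $[1,\infty)$.

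Sum this inequality over the products in $S$, with $x=q_{i,S}$ and $y=p_{i,S}$. On the event $t_S\le t_V$, the KL loss on $S$ is at least
$$\varepsilon\sum_j\big(a_j\ln C-u(a_j,\phi_{X_j}(t_V))\big).$$
This expression always lies in $[0,\ln C]$. By (EC.6), the expected loss is therefore at least
$$(1-e^{-\Lambda}-\pi)\ln C-\mathbb E\,\Gamma_V(t_V).$$
Apply Lemma EC.1 ii) with $\beta=1$ and take the same limits as before. This gives $\sup\mathcal L_{\rm KL}\ge\ln C-\Psi(1)-1$, where
$$
\ln C-\Psi(1)=\inf_{0\le h\le1}\int_0^\infty\min\Big\{e^{-y}\ln C,\ \ h+\int_1^C(e^{-y}-bh)_+\frac{db}b\Big\}\,dy.
$$

We claim that this infimum tends to infinity with $C$. Otherwise, the integrals stay bounded along some sequence $C_k\to\infty$, $h_k\to h$. If $h>0$, the lower limit of the integrand is at least $h$ for every $y$. If $h=0$, the integrand tends to infinity for every $y$. Either case contradicts Fatou's lemma. Hence $\sup\mathcal L_{\rm KL}=\infty$. ∎
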